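# A DIRECT PROOF OF INDETERMINACY IN WEIGHTLESS LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stinchcombe's indeterminacy theorem says that a purely finitely additive, or weightless, probability agrees on any countable field with uncountably many probabilities having disjoint supports, each of which differs from it by any prescribed amount on uncountably many events. We prove the theorem by giving one formula for these probabilities and checking it by finite additivity and counting. The proof uses no Stone space, compactness, ultrafilters, or extension theorems.

## 1. Introduction

A decision maker who chooses an action $a$ to maximize $\int u(a,x)\,d\mu(x)$ needs to know the probability $\mu$ on the state space $(X,\mathcal X)$. Suppose that observation reveals $\mu$ only on a class of events $\mathcal C\subset\mathcal X$. What remains unknown is described by $\Pi(\mathcal C,\mu)$, the set of finitely additive probabilities on $\mathcal X$ that agree with $\mu$ on $\mathcal C$.

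**Weightless probabilities.** A finitely additive probability is **weightless**, in Maharam's [6] terminology, if $X$ has a countable measurable partition into null sets. Al-Najjar [1] began the study of learning such probabilities. For a Vapnik-Červonenkis (VC) class in a discrete space, he found weightless probabilities that agree on the class but differ by any $r\in(0,\frac12]$ on uncountably many events.

**The indeterminacy theorem.** Stinchcombe [9, Theorem 1] treats every weightless $\mu$ and every countable field $\mathcal C$. His theorem gives uncountably many $\nu\in\Pi(\mathcal C,\mu)$ with disjoint supports and, for each $\nu$ and each $r\in(0,1]$, uncountably many sets $E$ with $|\mu(E)-\nu(E)|=r$. The sets are also asserted to be pairwise **$\nu$-distinct**, meaning that $\nu(E\triangle E')>0$.

We prove this theorem with "uncountably many" sharpened to $\mathfrak c$, the cardinality of the continuum. One correction to its wording is unavoidable: at $r=1$ the sets can be distinct, but they cannot be $\nu$-distinct (§2.1.2).

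**1.1. A Grid Intuition.** A probability on finitely many points can imitate $\mu$ on $n$ events. Because finite sets are null, this can be done again and again with unused points. At stage $n$ we make $n^2$ imitations and arrange them in a square grid. Averaging over the column above $t\in[0,1)$ and letting $n$ grow gives a probability $\nu_t$. Different columns give disjoint supports, and a band of rows of height $r$ gives an event of probability $r$.

**1.2. Outline.** Section 2 settles two points of interpretation and gives an example. Section 3 contains the theorem, its complete proof, and three corollaries. Section 4 compares the argument with earlier work. Two of the corollaries use ultrafilters, and their proofs are in the appendix.

## 2. An Example of Weightless Learning

### 2.1. Two Points of Interpretation

2.1.1. *Supports.* We say that $\nu$ and $\nu'$ have **disjoint supports** if some $E\in\mathcal X$ has $\nu(E)=1$ and $\nu'(E)=0$. This is equivalent to disjointness of the supports in the Stone space used in [9], because events correspond to clopen sets there, and disjoint closed sets are separated by a clopen set. One cannot ask for uncountably many pairwise disjoint carriers inside $X$, since $X$ may be countable.

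2.1.2. *The endpoint.* If $|\mu(E)-\nu(E)|=1$, then $\nu(E)$ is $0$ or $1$. Among any three such sets, two have the same $\nu$-probability, and their symmetric difference is $\nu$-null. So at $r=1$ there are at most two $\nu$-distinct sets, whatever $\mu$ and $\nu$ may be. The argument for this case in [9, Proposition A] produces uncountably many distinct sets, and so does ours.

### 2.2. Indeterminacy on a Grid

Let $X$ be the set of integer triples $(n,j,i)$ with $0\le j,i<n$, and picture $(n,j,i)$ at the point $(j/n,i/n)$ in the $n$'th copy of the unit square. Let $S_t$ consist of the triples with $j=\lfloor nt\rfloor$. Two different numbers fall in the same column at only finitely many stages, so the sets $S_t$ have finite pairwise intersections. Within a column, the fraction of points with $a\le i/n<b$ tends to $b-a$.

These two facts are all the combinatorics we need. In a general space, each grid point is replaced by a finitely supported imitation of $\mu$.

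## 3. Weightless Learning in General Spaces

### 3.1. The Setting

As in [9], $X$ is an infinite set and $\mathcal X$ is a $\sigma$-field containing the singletons, so countable sets are measurable. All probabilities are finitely additive. Bounded measurable functions are integrated by uniform approximation with simple functions. A probability is **carried by** a set if it gives that set mass $1$.

### 3.2. Indeterminacy

**Theorem 1.** *Let $\mathcal C\subset\mathcal X$ be countable and let $\mu$ be weightless. There is a set $T$ of cardinality $\mathfrak c$ and a family of weightless probabilities $\nu_t\in\Pi(\mathcal C,\mu)$, $t\in T$, with the following properties.*

(a) *Each $\nu_t$ is carried by a countable set $S_t$ that is null for $\mu$ and for every $\nu_s$ with $s\ne t$. In particular, $\mu$ and the $\nu_t$ have pairwise disjoint supports.*

(b) *For every $t\in T$ and $r\in(0,1]$, there are $\mathfrak c$ sets $E$ with $\mu(E)=0$ and $\nu_t(E)=r$. For $r<1$ they can be taken pairwise $\nu_t$-distinct.*

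*Proof.* Let $F_1,F_2,\ldots$ partition $X$ into $\mu$-null sets. Every finite set is then $\mu$-null. For a bounded real sequence $(a_n)$, put

$$\operatorname{Lim}_n a_n=\int\sum_n a_n1_{F_n}\,d\mu .$$

This functional is linear and monotone, preserves constants, and ignores any finite number of terms. It therefore equals the ordinary limit whenever that exists.

*Construction.* List $\mathcal C\cup\{X\}$ as $C_1,C_2,\ldots$, allowing repetitions. In the finite partition generated by $C_1,\ldots,C_n$, each cell $P$ with $\mu(P)>0$ is infinite. Putting mass $\mu(P)$ on one point of each such cell gives a probability that agrees with $\mu$ on $C_1,\ldots,C_n$, and the points can be chosen outside any given finite set.

Do this for each integer triple $(n,j,i)$ with $0\le j,i<n$, in lexicographic order, never reusing a point. We obtain probabilities $p_{n,j,i}$, carried by pairwise disjoint finite sets $B_{n,j,i}$, with $p_{n,j,i}(C_k)=\mu(C_k)$ for $k\le n$. For $t\in[0,1)$, define the probability

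$$\nu_t(E)=\operatorname{Lim}_n\ \frac1n\sum_{i=0}^{n-1}p_{n,\lfloor nt\rfloor,i}(E),\qquad E\in\mathcal X, \tag{1}$$

and, for $0\le a<b\le1$, the countable sets

$$S_t[a,b)=\bigcup\{B_{n,\lfloor nt\rfloor,i}: n\ge1,\ a\le i/n<b\},\qquad S_t=S_t[0,1).$$

We evaluate the $n$'th average in (1) on three kinds of sets.

- On $C_k$ it equals $\mu(C_k)$ for $n\ge k$. Hence $\nu_t\in\Pi(\mathcal C,\mu)$.
- On a finite set it is $0$ for all large $n$, because no point is reused. Hence $\nu_t$ vanishes on finite sets.
- On $S_t[a,b)$ it is the fraction of $i\in\{0,\ldots,n-1\}$ with $a\le i/n<b$. Hence $\nu_t(S_t[a,b))=b-a$.

In particular $\nu_t(S_t)=1$. The singletons of $S_t$, together with $X\setminus S_t$, show that $\nu_t$ is weightless.

*Part (a).* If $s\ne t$, then $\lfloor ns\rfloor\ne\lfloor nt\rfloor$ for $n\ge1/|s-t|$, so $S_s\cap S_t$ is finite. Thus $\nu_s(S_t)=\nu_s(S_s\cap S_t)=0$. The intersections are also $\mu$-null, so for each $m$, at most $m$ values of $t$ have $\mu(S_t)\ge1/m$. Therefore $T=\{t:\mu(S_t)=0\}$ omits only countably many points of $[0,1)$.

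*Part (b).* Fix $t\in T$. For $r<1$, take $E_a=S_t[a,a+r)$, $0\le a\le1-r$. Then $\mu(E_a)=0$ and $\nu_t(E_a)=r$. For $a<b$,

$$\nu_t(E_a\setminus E_b)=\nu_t\big(S_t[a,\min\{b,a+r\})\big)=\min\{b-a,r\}>0.$$

For $r=1$, take the $\mu$-null sets $S_t\cup S_s$, $s\in T\setminus\{t\}$. They are distinct because $\nu_s$ gives mass $1$ to $S_t\cup S_s$ and mass $0$ to each of the others. $\square$

### 3.3. Indeterminacy and Decisions

Applying the theorem twice recovers its consequence for expected utility maximizers [9, Corollary 1.1].

**Corollary 1.1.** *If $\mu$ is weightless and $\mathcal C$ is countable, there are a measurable $u:\{0,1\}\times X\to[0,1]$ and $\mathfrak c$ probabilities $\nu\in\Pi(\mathcal C,\mu)$ with pairwise disjoint supports such that*

$$\int u(1,x)\,d\mu(x)=1,\qquad \int u(1,x)\,d\nu(x)=0,\qquad \int u(0,x)\,d\nu(x)=1 .$$

*Proof.* Theorem 1 gives a weightless $\mu'\in\Pi(\mathcal C,\mu)$ carried by a $\mu$-null set $S$. Apply the theorem to $\mu'$ and $\mathcal C\cup\{S\}$. The resulting probabilities belong to $\Pi(\mathcal C,\mu)$ and are all carried by $S$. Set $u(0,\cdot)=1_S$ and $u(1,\cdot)=1-1_S$. $\square$

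### 3.4. The Role of Deficiency

The proof used weightlessness only to see that finite sets are null and to define $\operatorname{Lim}$. Taking the limit along ultrafilters instead weakens the hypothesis and increases the count.

**Corollary 1.2.** *Theorem 1 holds for every probability $\mu$ that vanishes on singletons. Moreover, $\Pi(\mathcal C,\mu)$ then contains $2^{\mathfrak c}$ weightless probabilities with pairwise disjoint supports, all carried by one countable $\mu$-null set and all having property* (b).

When $X$ is countable there are only $2^{\mathfrak c}$ functions from $\mathcal X$ to $[0,1]$, so this count cannot be improved in general.

Kingman's [3] **deficiency**, $\delta(\mu)$, is the supremum of $\lim_n\mu(E_n)$ over sequences of events $E_n\downarrow\varnothing$. According to [9, §1.2], a general $\mu$ admits discrepancies of every size up to $\delta(\mu)$. The next result includes this. Write $d=1-\sum_x\mu(\{x\})$.

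**Corollary 1.3.** *Let $\mu$ be any probability and let $\mathcal C$ be countable. Then $d\ge\delta(\mu)$. If $d>0$, there are $2^{\mathfrak c}$ probabilities $\nu\in\Pi(\mathcal C,\mu)$ such that, for every $r\in(0,d]$, there are $\mathfrak c$ sets $E$ with $\nu(E)-\mu(E)=r$. If $\mathcal C$ contains all singletons of positive mass, then $|\nu(E)-\mu(E)|\le d$ for all $\nu\in\Pi(\mathcal C,\mu)$ and $E\in\mathcal X$.*

## 4. Summary and Complements

### 4.1. Summary

Each index in (1) accounts for one conclusion. The stage $n$ gives agreement on $\mathcal C$, the column $\lfloor nt\rfloor$ gives disjoint supports, and the row $i$ gives the events of prescribed probability. The limit is supplied by $\mu$ itself.

### 4.2. Comparison and Evaluation

The closest work is [9], which contains the only earlier proof of the general theorem known to us. That proof represents $\mu$ as a countably additive measure on the Stone space. It finds a countably infinite null set in each infinite cell, averages free ultrafilters on these sets, and takes weak\* accumulation points. It appeals to the cardinality of $\beta\mathbb N$ to count the accumulation points, and to their non-atomicity to obtain the events of probability $r$. Theorem 1 above needs none of this apparatus.

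The direct construction also settles two steps that need more argument in [9]. First, different accumulation points need not have disjoint supports. Second, the accumulation points are asserted there to be carried by the union of the clopen sets used at the successive stages. If those sets happen to be pairwise disjoint, every accumulation point gives each of them mass $0$, and so gives their union mass $0$. Here the explicit carriers $S_t$ deal with both issues.

Several ingredients are borrowed. From [9] we take the finite partitions, the averaging over $n$ points per cell, the use of almost disjoint sets to find null sets, and the unions that handle $r=1$. Uncountable almost disjoint families go back to Sierpiński [8], and the count of their non-null members is familiar from Whitley [11]. Approximation with one point per cell is standard; see, for example, Duanmu and Weiss [2, Theorem 5.9]. Generalized limits of averages are the usual source of density measures; see Maharam [6] and, for averages over disjoint blocks, Kunisada [4, §5]. The simplification lies in combining these ingredients in a single grid of points of $X$, and in using $\mu$ to take the limit.

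Sets of finitely additive extensions are studied in general by Lipecki [5], and as sets of priors in Stinchcombe's later article [10]. We have not compared our proof with the full texts of these two works. Like Theorem 1 of [9], our results concern countable classes. We make no claim about the reduction of uncountable VC classes to countable ones in [9, §3.7].

## Appendix A. Proofs

*Proof of Corollary 1.2.* We use two standard facts. There are $2^{\mathfrak c}$ free ultrafilters on $\mathbb N$ [7]. For each of them, $\mathcal U$, the limit along $\mathcal U$ is a monotone linear functional on bounded sequences that extends the ordinary limit and sends $1_A$ to $1$ if $A\in\mathcal U$ and to $0$ otherwise.

Since finite sets are $\mu$-null, the proof of Theorem 1 applies with this functional as $\operatorname{Lim}$. Call the resulting probabilities $\nu_t^{\mathcal U}$. We use the same $p_{n,j,i}$ for every $\mathcal U$, so $S_t$ and $T$ do not depend on $\mathcal U$.

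Fix $t\in T$. Given $\mathcal U\ne\mathcal V$, choose $A\in\mathcal U\setminus\mathcal V$, and let $E$ be the union of the $B_{n,j,i}$ with $n\in A$. The $n$'th average in (1) equals $1_A(n)$ on $E$. Hence $\nu_t^{\mathcal U}(E)=1$ and $\nu_t^{\mathcal V}(E)=0$. $\square$

*Proof of Corollary 1.3.* Let $\alpha(E)=\sum_{x\in E}\mu(\{x\})$. This is a countably additive measure with $\alpha\le\mu$, and $\mu-\alpha$ has total mass $d$. If $E_n\downarrow\varnothing$, then $\mu(E_n)\le\alpha(E_n)+d\to d$. Thus $\delta(\mu)\le d$.

If $d>0$, then $\gamma=(\mu-\alpha)/d$ is a probability that vanishes on singletons. For each of the $2^{\mathfrak c}$ probabilities $\gamma'\in\Pi(\mathcal C,\gamma)$ given by Corollary 1.2, put $\nu=\alpha+d\gamma'$. Then $\nu-\mu=d(\gamma'-\gamma)$, so $\nu\in\Pi(\mathcal C,\mu)$, and property (b) at $r/d$ supplies the required sets.

Finally, suppose that $\mathcal C$ contains all singletons of positive mass and that $\nu\in\Pi(\mathcal C,\mu)$. Finite additivity gives $\nu\ge\alpha$. Both $\nu-\alpha$ and $\mu-\alpha$ therefore take values in $[0,d]$, so they differ by at most $d$. $\square$
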